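# Timed Monitorability Without Determinism and Under Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitorability asks whether finite observations of a system can settle a specification. For real-time properties, Grosen, Kauffman, Larsen, and Zimmermann proved it decidable for deterministic timed Muller automata and undecidable for nondeterministic timed Büchi automata (TBA). They left open the case in which TBA are given for both the property and its complement.

We settle this case, as well as its generalization to monitors that rely on an assumption about the system. Given TBA for a property and its complement, strong and weak monitorability are PSPACE-complete. Given in addition TBA for a timelock-free assumption and its complement, both problems are EXPSPACE-complete, and the time that must pass before a conclusive verdict is computable.

Both problems become undecidable if the automaton for the complement of the assumption is withheld. They also become undecidable, without any assumption, if the two complementary automata may have silent transitions.

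## 1 Introduction

An online monitor watches a finite part of an infinite execution. It reports $\top$ once the specification is certain to hold, $\bot$ once it is certain to fail, and $?$ in the meantime. For some specifications it reports $?$ forever, and one would like to find this out before deploying it.

Take a controller for a valve. The property "the valve is closed within five seconds of the first alarm" is settled five seconds after that alarm. The property "the valve is closed infinitely often" is never settled. Knowledge about the system can change this: if a valve that stays open for a minute is known to be stuck for good, then the second property can be refuted. A property is *weakly monitorable* if some observation yields $\top$ or $\bot$, and *strongly monitorable* if every observation can be continued to one that does. Under an assumption, only observations consistent with it count.

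Grosen et al. [17] studied both notions for timed automata, without assumptions. They proved decidability for deterministic timed Muller automata (DTMA) and undecidability for nondeterministic timed Büchi automata (TBA). The input used by monitoring algorithms lies between these two cases: it consists of two nondeterministic TBA, for the property and for its complement [11, 16]. Whether strong monitorability is decidable for such pairs is the closing question of [17].

**Our Contribution.** We extend the decidability theorem of [17] from deterministic automata to all complementary pairs, and further to monitoring under assumptions. We require the assumption to be *timelock-free*, meaning that it never prevents time from passing. This is automatic if only time-divergent executions are admitted, as in [11]. Each row below holds for both strong and weak monitorability.

| Property $\varphi$ given by | Assumption $E$ | Complexity | |
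|---|---|---|---|
| TBA for $\varphi$ and $\overline\varphi$ | none | PSPACE-complete | Theorems 1, 2 |
| TBA for $\varphi$ and $\overline\varphi$ | timelock-free, TBA for $E$ and $\overline E$ | EXPSPACE-complete | Theorems 1, 2 |
| TBA for $\varphi$ and $\overline\varphi$ | timelock-free, TBA for $E$ only | undecidable | Theorem 3 |
| TBA with silent transitions for $\varphi$ and $\overline\varphi$ | none | undecidable | Theorem 4 |

Complementarity and timelock-freeness are promises about the input, and the algorithms do not check them. In the two decidable cases we also compute time-horizon verdicts (Theorem 5), which [17] did for DTMA.

The upper bounds avoid determinization, which is impossible in general. They rest on two facts. First, a witness for weak monitorability, or against strong monitorability, remains a witness under every consistent extension. We may therefore end it with a long stretch containing boundedly many events, after which the automata can only be in a fixed finite set of states. Second, because the automata partition the set of all words, it suffices to inspect the *maximal* sets of such states that can be reached simultaneously. Ordinary reachability queries find these sets.

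## 2 Preliminaries

We use the conventions of [17]. A timed word over $\Sigma$ is a sequence $(\sigma_1,\tau_1)(\sigma_2,\tau_2)\cdots$ of events with $\sigma_i\in\Sigma$ and $0\le\tau_1\le\tau_2\le\cdots$. The set of infinite timed words is $T\Sigma^\omega$, and $\overline L=T\Sigma^\omega\setminus L$. A word is *divergent* if its timestamps are unbounded, which we do not require. The *phase* of an event is the fractional part of its timestamp.

An *observation* is a pair $o=(\rho,t)$ of a finite timed word and a real $t\geq 0$ that is at least every timestamp of $\rho$. We call $t$ its *duration*. Let $\rho\cdot_t\mu$ be $\rho$ followed by $\mu$ shifted by $t$. We write $o\mu=\rho\cdot_t\mu$ for an infinite word $\mu$, and $ou=(\rho\cdot_t\rho',t+t')$ for an observation $u=(\rho',t')$. Both *extend* $o$. Observations given to algorithms are rational, and all numbers are written in binary.

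**Timed Automata.** A TBA has finitely many locations, some initial and some accepting, and a finite set $\mathcal X$ of clocks, initially zero. A transition carries a letter, a set of clocks to reset, and a guard, which is a conjunction of comparisons of clocks with natural numbers. A run is accepting if it visits accepting locations infinitely often. TBA are closed under binary union and intersection with polynomial growth.

A *state* $s$ consists of a location and a clock valuation. We write $L(s)$ for the language accepted from $s$, and call $s$ *live* if $L(s)\ne\emptyset$. For a set $I$ of states, $\mathrm{Post}(I,(\rho,t))$ is the set of states reachable from $I$ by reading $\rho$ and waiting until time $t$.

**Proposition 1 (Alur and Dill [1]).** *The states of a timed automaton with $n$ locations, $c$ clocks, and constants at most $C$ fall into at most $n\cdot c!\cdot(4C+4)^c$ regions. Every run follows a path of the region graph, and every path starting in the region of a state $s$ is followed by a run from $s$. Hence the live states form a union of regions. Reachability between regions and liveness are decidable in space polynomial in $\log n$, $c$, and $\log C$, plus the space needed to enumerate transitions.*

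For an integer $d\ge1$, a *$d$-retiming* is an increasing bijection $f$ of $\mathbb R_{\ge0}$ with $f(x+1/d)=f(x)+1/d$. It fixes every multiple of $1/d$. Applied to timestamps and durations, it permutes words and observations and preserves extension in both directions. Such maps are a standard tool, see [7].

**Lemma 1.**

1. *Every set of at most $k$ timepoints is mapped into $\frac1{d(k+1)}\mathbb N$ by some $d$-retiming.*
2. *If $f$ is a $d$-retiming and all clock values of $s$ are in $\frac1d\mathbb N$, then $f(L(s))=L(s)$.*

*Proof.* (1) The timepoints have at most $k$ nonzero residues modulo $1/d$. Map these, in order, to multiples of $1/(d(k+1))$ in $(0,1/d)$, interpolate linearly, and extend periodically.

(2) Along a sequence of transitions from $s$, each atomic guard amounts to $\tau_i\sim\tau_j+c$ or to $\tau_i\sim c-a$, where $c\in\mathbb N$ and $a$ is a clock value of $s$. Applying $f$ to the timestamps preserves the truth value of both. ∎

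**Monitoring and Monitorability.** Properties and assumptions are subsets of $T\Sigma^\omega$. We use the four verdicts of Cimatti et al. [11].

**Definition 1.** The verdict $V(o)$ for a property $\varphi$ under an assumption $E$ is $\times$ if no word of $E$ extends $o$. Otherwise $o$ is *consistent*, and $V(o)$ is $\top$ if all words of $E$ extending $o$ are in $\varphi$, $\bot$ if none of them is, and $?$ in the remaining case. The verdicts $\top$ and $\bot$ are *conclusive*.

**Definition 2.** Under $E$, the property $\varphi$ is

- *weakly $o$-monitorable* if some observation extending $o$ has a conclusive verdict;
- *strongly $o$-monitorable* if it is weakly $o'$-monitorable for every consistent $o'$ extending $o$.

We omit $o$ if it is $(\varepsilon,0)$, and we omit $E$ if it is $T\Sigma^\omega$.

For $E=T\Sigma^\omega$ these are the notions of [17]. There the quantifiers range over finite words instead of observations. This makes no difference, because one can append an event at the current time, and conclusive verdicts survive this.

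**Definition 3.** An assumption is *timelock-free* if, for every consistent $o$ and every $\delta\ge0$, there is an observation $u$ of duration $\delta$ such that $ou$ is consistent. It *allows silence* if one can always take $u=(\varepsilon,\delta)$.

Every set of divergent words is timelock-free. Both $T\Sigma^\omega$ and the set of all divergent words allow silence. An assumption demanding a heartbeat every second does not.

A *complementary triple* for $(\varphi,E)$ consists of TBA $\mathcal A_1,\mathcal A_2,\mathcal A_3$ accepting $E\cap\varphi$, $E\setminus\varphi$, and $\overline E$. It can be built in polynomial time from TBA for $\varphi,\overline\varphi,E,\overline E$. A complementary pair is the case $E=T\Sigma^\omega$.

**Example 1.** Let $\varphi$ say that there is a first $\#$, and that it comes exactly one time unit after some $a$. A TBA for $\varphi$ guesses that $a$. A TBA for $\overline\varphi$ accepts the words without $\#$, and otherwise guesses the consecutive $a$'s strictly before and after the critical time, either of which may be absent. No DTMA accepts $\varphi$. Indeed, suppose it has $c$ clocks and reads $c+1$ letters $a$ at distinct times in $(0,1)$. One of these times, say $\tau$, is not the last reset time of any clock. A $\#$ at time $\tau+1$ and one slightly later then lead to the same region, although only the former may lead to a live state.

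## 3 Monitorability for Complementary TBA

This section proves the upper bounds. Fix a complementary triple for $(\varphi,E)$ with $E$ timelock-free. Let $\mathcal A$ be the disjoint union of the three automata, with locations $Q$ and clocks $\mathcal X$. Let $\ell$ be one more than its largest constant. No guard distinguishes clock values that are at least $\ell$, so we identify all of them with $\ell$.

For a set $I$ of states, let $L_i(I)$ be the union of the languages $L(s)$ with $s\in I$ a state of $\mathcal A_i$. Then

$$L_i(\mathrm{Post}(I,u))=\{\mu\mid u\mu\in L_i(I)\}.\tag{1}$$

The *reach set* of an observation $o$ is $\mathrm{Post}(\mathit{Init},o)$, where $\mathit{Init}$ is the set of initial states. By (1), the languages $L_1(I),L_2(I),L_3(I)$ partition $T\Sigma^\omega$ for every reach set $I$. The verdict of an observation with reach set $I$ depends only on which of $L_1(I)$ and $L_2(I)$ are empty, so we denote it by $V(I)$.

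A reach set $I$ has *type* $\top$ or $\bot$ if this is its verdict. It has type *hopeless* if $V(I)={?}$ and no $\mathrm{Post}(I,u)$ has a conclusive verdict. Other reach sets have no type. The definitions and (1) give three facts.

- **(F1)** Let $I$ be the reach set of $o$. Weak $o$-monitorability holds if and only if some $\mathrm{Post}(I,u)$ has type $\top$ or $\bot$. Strong $o$-monitorability holds if and only if no $\mathrm{Post}(I,u)$ is hopeless.
- **(F2)** The type of $I$ depends only on $L_1(I)$ and $L_2(I)$.
- **(F3)** If $I$ has type $\kappa$ and $V(\mathrm{Post}(I,u))\ne\times$, then $\mathrm{Post}(I,u)$ has type $\kappa$.

We first normalize the end of a witness. A *window* is an observation of duration $\ell$. Let $K$ be the bound of Proposition 1 for $|Q|$ locations, $|\mathcal X|+1$ clocks, and constants up to $\ell$. For $d\ge1$, put $d'=d(K+2)$, and let $W_d$ be the finite set of windows with at most $K$ events, all at times in $\frac1{d'}\mathbb N$. If $E$ is promised to allow silence, put $W_d=\{(\varepsilon,\ell)\}$ instead.

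**Lemma 2.** *Let $I$ be a reach set with clock values in $\frac1d\mathbb N$. If some $\mathrm{Post}(I,u)$ has type $\kappa$, then $\mathrm{Post}(I,u'w')$ has type $\kappa$ for some observation $u'$ and some $w'\in W_d$.*

*Proof.* If $E$ allows silence, apply (F3) to the window $(\varepsilon,\ell)$.

In general, since $E$ is timelock-free, some state $s\in\mathrm{Post}(I,u)$ of $\mathcal A_1$ or $\mathcal A_2$ reaches a live state on some window. Add a clock $z$ that starts at zero in $s$ and is never reset. The region graph then has a path from the region of $s$ to a live region with $z=\ell$. A shortest such path has fewer than $K$ edges. Following it from $s$ gives a window $w$ with at most $K$ events such that $V(\mathrm{Post}(I,uw))\ne\times$. By (F3), $\mathrm{Post}(I,uw)$ has type $\kappa$.

Let $t$ be the duration of $u$. By Lemma 1(1), some $d$-retiming $f$ maps $t$ and all $t+\tau$, for $\tau$ a timestamp of $w$, into $\frac1{d'}\mathbb N$. Since $f(t+\ell)=f(t)+\ell$, we have $f(uw)=f(u)w'$ with $w'\in W_d$.

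By Lemma 1(2), $f$ preserves $L_1(I)$ and $L_2(I)$. Thus $V(\mathrm{Post}(I,f(v)))=V(\mathrm{Post}(I,v))$ for every observation $v$. Moreover, $f$ maps the extensions of $uw$ onto those of $f(uw)$. Hence $\mathrm{Post}(I,f(u)w')$ has type $\kappa$. ∎

For a window $w$, let $S_w$ be the set of states in which each clock has value $\ell$, or value $\ell-\tau$ for a timestamp $\tau$ of $w$. If $w$ has $k$ events, then $|S_w|\le|Q|(k+1)^{|\mathcal X|}$. A clock that is not reset during $w$ reaches $\ell$, so $\mathrm{Post}(I,uw)\subseteq S_w$ for all $I$ and $u$.

Call $P\subseteq S_w$ *$(I,w)$-coverable* if $P\subseteq\mathrm{Post}(I,uw)$ for some $u$. Call it *$(I,w)$-maximal* if it is inclusion-maximal among the $(I,w)$-coverable sets. The next lemma is where complementarity is used.

**Lemma 3.** *Let $I$ be a reach set and $w$ a window.*

1. *Every $(I,w)$-maximal set equals $\mathrm{Post}(I,uw)$ for some $u$. In particular, it is a reach set.*
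2. *For every $u$ there is an $(I,w)$-maximal set $P$ with $L_i(P)=L_i(\mathrm{Post}(I,uw))$ for $i=1,2,3$.*

*Proof.* (1) A maximal set is contained in some $\mathrm{Post}(I,uw)$. That set is itself coverable, so the two are equal.

(2) The set $J=\mathrm{Post}(I,uw)$ is coverable and $S_w$ is finite, so $J$ is contained in a maximal set $P$. Thus $L_i(J)\subseteq L_i(P)$ for each $i$. Conversely, let $\mu\in L_i(P)$. Since $J$ is a reach set, $\mu\in L_j(J)\subseteq L_j(P)$ for some $j$. Since $P$ is a reach set, its three languages are disjoint. Hence $j=i$. ∎

Coverability only asks for certain runs to exist, so a product construction decides it.

**Lemma 4.** *Let $I$ have clock values in $\frac1d\mathbb N$, let $w\in W_d$, and let $P\subseteq S_w$. Given a membership test for $I$, one can decide whether $P$ is $(I,w)$-maximal in space polynomial in the size of $\mathcal A$, $\log d'$, $|S_w|$, and the number of events of $w$.*

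*Proof.* Subsets of coverable sets are coverable. So $P$ is maximal if and only if it is coverable and no $P\cup\{s\}$ with $s\in S_w\setminus P$ is. It remains to decide coverability.

Enumerate all tuples $(s_p)_{p\in P}$ of states of $I$. For each tuple, take $|P|$ copies of $\mathcal A$ with disjoint clocks, start copy $p$ in $s_p$, and let all copies read the same events. At a nondeterministically chosen moment, the product resets one further clock $z$. From then on it reads exactly the events of $w$, using $z$ to check their times. The set $P$ is coverable if and only if, for some tuple, the product can finish $w$ and reach $z=\ell$ with each copy $p$ in state $p$.

After multiplying all constants and clock values by $d'$, this target is a union of regions. The product has $|P||\mathcal X|+1$ clocks and constants at most $\ell d'$. A location consists of $|P|$ locations of $\mathcal A$ and the progress through $w$, and transitions can be generated on demand. Proposition 1 gives the bound. ∎

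**Theorem 1.** *Given a complementary triple for $(\varphi,E)$ and an observation $o$, strong and weak $o$-monitorability of $\varphi$ under $E$ are decidable*

1. *in exponential space if $E$ is timelock-free;*
2. *in polynomial space if $E$ allows silence, and in particular for complementary pairs.*

*Proof.* Let $I$ be a reach set with clock values in $\frac1d\mathbb N$. Lemmas 2 and 3 and (F2) give the following equivalence.

> (∗) Some $\mathrm{Post}(I,u)$ has type $\kappa$ if and only if, for some $w\in W_d$, some $(I,w)$-maximal set has type $\kappa$.

To decide the right-hand side, enumerate all $w\in W_d$ and $P\subseteq S_w$, and test maximality by Lemma 4. For $\kappa\in\{\top,\bot\}$, compute $V(P)$ by testing the states of $P$ for liveness.

For hopelessness, note that a maximal $P$ is a reach set with clock values in $\frac1{d'}\mathbb N$. It is hopeless if and only if $V(P)={?}$ and no $\mathrm{Post}(P,u)$ has type $\top$ or $\bot$. The procedure just described decides this, with $(P,d')$ in place of $(I,d)$. Thus there are at most two nested levels of enumeration.

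By (F1), it suffices to run this on the reach set $I$ of $o$, with $d$ the product of the denominators in $o$. Then $\log d$ is polynomial in the input size. Membership in $I$ can be tested in polynomial space by trying all sequences of transitions on $o$.

Since $K$ is at most exponential, the denominators on both levels have polynomially many bits. Each window has at most $K$ events, and $|S_w|\le|Q|(K+1)^{|\mathcal X|}$ is at most exponential. This proves (1). If $E$ allows silence, the only window is $(\varepsilon,\ell)$, and $|S_w|=|Q|$. This proves (2). ∎

**Remark 1.** Theorem 1 also covers the convention that all words are divergent. The divergent words are accepted by a TBA that resets a clock infinitely often at values at least one. The other words are accepted by a TBA that eventually resets a clock for the last time and then keeps it below one. Intersect $\mathcal A_1$ and $\mathcal A_2$ with the former, and add the latter to $\mathcal A_3$. Under this convention, part (1) therefore applies to every complementary triple, and part (2) still applies to pairs.

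DTMA and formulas of Metric Interval Temporal Logic (MITL) can be complemented and translated into TBA [1, 2, 9]. Theorem 1 thus contains the decidability theorem of [17], and yields the following.

**Corollary 1.** *Strong and weak $o$-monitorability are decidable if the property and a timelock-free assumption are each given by a DTMA or an MITL formula.*

## 4 Lower Bounds for Complementary TBA

We now show that both bounds of Theorem 1 are optimal. Here and in Section 5 we use tilings.

A *tiling system* consists of a finite set $\Gamma$ of tiles, a horizontal and a vertical compatibility relation, and sets of tiles allowed on the left, right, top, and bottom border. A *solution* is a nonempty finite rectangle of tiles that respects these constraints. We need two classical facts, both obtained by writing Turing machine configurations as rows [14, 15].

**Proposition 2.** *Deciding whether a tiling system has a solution is $\Sigma^0_1$-complete. Deciding whether it has a solution of width $N$, for $N$ given in binary, is EXPSPACE-complete.*

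We encode rectangles over the alphabet $\Gamma\cup\{\diamond,\#,@\}$. A word $r_1\diamond r_2\diamond\cdots\diamond r_m\#$ with *rows* $r_i\in\Gamma^+$ is *well-formed* if it satisfies the horizontal constraints and the four border constraints. A deterministic finite automaton of polynomial size checks this. A well-formed word spells a solution if, in addition, its rows have equal length and the vertical constraints hold. The letter $@$ will select a column to be checked.

**Theorem 2.** *Strong and weak monitorability are*

1. *EXPSPACE-hard, given TBA for $\varphi,\overline\varphi,E,\overline E$ where $E$ consists of divergent words;*
2. *PSPACE-hard without an assumption, given TBA for $\varphi$ and $\overline\varphi$.*

*Proof.* (1) Fix a tiling system and a width $N$. Let $U$ be the set of words whose $i$-th event occurs at time $i$, for all $i\geq1$. A *candidate* is a well-formed word whose rows all have length $N$. For $0\le j\le N$, a word of $U$ *passes test $j$* if it begins with a candidate and, in case $j\ge1$, column $j$ of that candidate satisfies the vertical constraints. Let $B$ be the set of words in $U$ that have a last $@$, say at position $p$, and do not pass test $p\bmod(N+1)$.

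The languages $U,\overline U,B,\overline B$ have TBA of polynomial size. For $U$ and $\overline U$, one clock checks the delays. For $B$, a second clock measures the rows. A third clock is reset at a guessed position among the first $N+1$, and afterwards whenever it equals $N+1$. Its resets mark the positions of one residue class $j$ modulo $N+1$. Given this guess, test $j$ is carried out deterministically by remembering the last marked tile. The automaton also guesses the last $@$ and checks that it is marked. For $\overline B$, require the opposite outcome of the test, and add $\overline U$ and the words without a last $@$.

We claim the following for every observation $o$ that extends to a word of $U$.

> (∗∗) $o$ extends to a word of $B$ if and only if $o$ does not begin with a candidate that spells a solution.

If $o$ begins with such a candidate, all its extensions in $U$ pass all tests. Otherwise, append $@$. Candidates contain no $@$, so an extension of the result begins with a candidate only if $o$ does. Hence there is one test $j$ that all these extensions fail. Append further letters $@$ up to a position congruent to $j$, and then $\diamond$ forever. The resulting word is in $B$.

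For weak monitorability, take $\varphi=B$ and $E=U$. The verdict $\top$ never occurs, since $@$ can be repeated forever. By (∗∗), the verdict $\bot$ occurs if and only if there is a solution of width $N$.

For strong monitorability, let $\varphi$ say "there is an $@$, or there are infinitely many $\#$". Let $E$ be the union of $B$ and the set of $@$-free words in $U$. If there is no solution of width $N$, then by (∗∗) every consistent observation extends to a word of $B$. That word contains $@$, so the verdict $\top$ is reached along it. If there is a solution, let $o$ spell it with unit delays. By (∗∗), the words of $E$ extending $o$ are exactly the $@$-free words of $U$ extending $o$. All consistent extensions of $o$ then have verdict $?$. So strong monitorability holds if and only if there is no solution of width $N$. This suffices, as EXPSPACE is closed under complement.

(2) Location reachability in timed automata is PSPACE-hard [1]. Given an instance with at least one transition, use its transitions and $\#$ as letters. Let $R$ be the set of words with a prefix that spells a run from the initial state to the target. Both $R$ and $\overline R$ have TBA of polynomial size, because each letter determines the transition to be simulated and a violated guard is witnessed by one conjunct.

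Let $G$ be the set of words with infinitely many $\#$, which is not weakly monitorable. If $R=\emptyset$, then $R\cup G=G$, and $R\cap G=\emptyset$ is strongly monitorable. If $R\ne\emptyset$, then an observation spelling a run to the target has verdict $\top$ for $R\cup G$, and all its extensions have verdict $?$ for $R\cap G$. So $R\cup G$ is weakly monitorable if and only if the target is reachable, and $R\cap G$ is strongly monitorable if and only if it is not. ∎

## 5 Uncomplemented Assumptions and Silent Transitions

This section shows that two natural extensions of Theorem 1 fail. The first concerns $\mathcal A_3$. This automaton is not needed to compute verdicts [11], but it is needed to decide monitorability.

**Theorem 3.** *Strong and weak monitorability of $\varphi$ under $E$ are undecidable given TBA for $\varphi$, $\overline\varphi$, and $E$ only, even if $E$ allows silence.*

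*Proof.* We reduce from universality of timed automata on finite words, which is undecidable [1]. Let $\mathcal N$ be such an automaton and $\#$ a fresh letter. Each $\#$ in a word ends a *block*: the events since the preceding $\#$, or since the start, with time measured from there. Let $\varphi$ be the set of words with infinitely many $\#$. Let $E$ be the union of $\varphi$ and the set of words with finitely many $\#$ whose blocks are all accepted by $\mathcal N$. A TBA for the latter set restarts $\mathcal N$ on each block and guesses when no further $\#$ will come.

Every observation is consistent, so $E$ allows silence. If $\mathcal N$ is universal, then $E$ contains all words, and $\varphi$ is neither weakly nor strongly monitorable. Otherwise, appending $\#$, a word rejected by $\mathcal N$, and another $\#$ to any observation yields $\top$. Then $\varphi$ is both. ∎

The second extension allows silent transitions. An *$\varepsilon$-TBA* is a TBA with an additional silent letter. It accepts the infinite words obtained by deleting the silent events from its accepted words. Such an automaton can reset a clock whenever it reaches one, and so remember a phase through arbitrarily long delays [6]. A window then no longer confines it to finitely many states.

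**Theorem 4.** *Given $\varepsilon$-TBA for $\varphi$ and $\overline\varphi$, and no assumption, strong monitorability is undecidable and weak monitorability is $\Sigma^0_1$-complete. Seven clocks per automaton suffice for the lower bounds.*

*Proof.* Given a tiling system, we construct a property that is strongly monitorable if there is a solution, and not even weakly monitorable otherwise. Events before time 1 are ignored throughout. The remaining events are cut after each $\#$, and each piece ending in $\#$ is an *attempt*.

*Tests.* Let $0\le x<y\le1$. An attempt is *addressed to* $[x,y)$ if its letters form a well-formed word $r_1\diamond\cdots\diamond r_m\#$ and the phases in $r_1$ are $x=d_1<d_2<\cdots<d_k<y$. Put $d_{k+1}=y$. For $1\le j\le k$, the attempt *passes test $j$* if every row $r_i$ has an event of phase $d_j$, and the first such event $e_i$ satisfies the following.

- If $j=1$, then $e_i$ is the first event of $r_i$.
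- If $j<k$, then the event after $e_i$ belongs to $r_i$ and has phase $d_{j+1}$.
- If $j=k$, then $e_i$ is the last event of $r_i$.
- If $i<m$, then the tiles of $e_i$ and $e_{i+1}$ are vertically compatible.

Suppose all $k$ tests are passed. Since the $d_j$ are distinct, induction on $j$ shows that test $j$ selects the $j$-th event of every row. So all rows have length $k$, and the attempt spells a solution. Conversely, a solution of width $k$, written with phases $d_1,\dots,d_k$ in every row, passes all tests.

*The checker.* For each $\theta\in[0,1)$ we define a deterministic checker $C_\theta$. It keeps an interval containing $\theta$, initially $[0,1)$, and ignores attempts not addressed to this interval. At the end of an attempt that is addressed to it, the checker replaces the interval by the part $[d_j,d_{j+1})$ containing $\theta$. If the attempt passes test $j$, the checker also becomes *done*, and remains so forever.

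Let $\varphi$ be the set of words that have a last $@$, of phase $\theta$ say, and on which $C_\theta$ never becomes done.

*The automata.* The checker needs a finite control and six registers. They hold $\theta$, the two ends of the current interval, the previous phase, and the two ends $d_j,d_{j+1}$ of the next interval. An end equal to 1 is recorded in the control. The checker only compares the phase of the current event with registers, loads this phase into registers, and copies registers.

An $\varepsilon$-TBA simulates it with a reference clock $z$ and six further clocks. Each clock is reset silently when it equals 1. Visible transitions require all clocks to be below 1, so a run that reads infinitely many letters cannot skip these resets. The location records which clock represents which register, which takes care of copying. Loading resets a clock that no other register still needs.

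At an event of phase $p$, we then have $z=p$, and a register holding $r$ is represented by a clock $c=(p-r)\bmod1$. Hence $p=r$ if and only if $c=0$, and $p\ge r$ if and only if $c\le z$. The truth value of $c\le z$ is unaffected by delays and can be stored in the location. It becomes true when $c$ is reset, and it becomes the truth value of $c=0$ when only $z$ is reset.

The automaton guesses $\theta$ by one silent reset of the corresponding clock at time $\theta<1$. It later guesses the last $@$ and checks that its phase is $\theta$. Requiring that the checker never becomes done gives an automaton for $\varphi$. Requiring that it does, and adding the words without a last $@$, gives one for $\overline\varphi$.

*The verdicts.* No observation has verdict $\top$, since $@$ can be repeated forever. If $C_\theta$ is not done after $o$, append an $@$ of phase $\theta$ after time 1, and then $\diamond$ forever. This word is in $\varphi$. Thus $V(o)=\bot$ if and only if $C_\theta$ is done after $o$ for every $\theta$.

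The following invariant holds after every observation. The values $\theta$ for which $C_\theta$ is not done form finitely many disjoint nonempty intervals $[x,y)$, called *pending*, and each such $C_\theta$ holds the pending interval containing $\theta$. This is true initially. An attempt is addressed to at most one pending interval, since their left ends differ. It replaces that interval by those parts $[d_j,d_{j+1})$ whose test fails, and leaves all others unchanged.

If there is no solution, every attempt addressed to a pending interval fails some test. So some interval is always pending, and $\varphi$ is not weakly monitorable.

If there is a solution, take any observation and append a $\#$ after time 1. For each interval that is now pending, append an attempt addressed to it that spells the solution with the same phases in every row. This is possible because waiting can produce any sequence of phases. Each of these attempts removes one pending interval and creates none, so the verdict $\bot$ is reached. Hence $\varphi$ is strongly monitorable. By Proposition 2, both problems are $\Sigma^0_1$-hard.

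*The upper bound.* Retimings commute with deleting silent events. By Lemma 1, if some observation has a conclusive verdict, then a rational one does. The verdict of a rational observation $o$ is computable by two emptiness tests. For these, scale time, regard each $\varepsilon$-TBA as a TBA, and intersect it with a TBA checking that the visible events form an infinite extension of $o$. So weak monitorability is in $\Sigma^0_1$. ∎

## 6 Time-Horizon Verdicts for Complementary TBA

We return to automata without silent transitions. The refined monitor of [16, 17] replaces the verdict $?$ by the time that must pass before each conclusive verdict can occur. Measured from the current time, these *horizons* are

$$h^\kappa(o)=\inf\{\text{duration of }u\mid V(ou)=\kappa\},\qquad\kappa\in\{\top,\bot\},$$

with $\inf\emptyset=\infty$. Section 3 tells us whether a horizon is finite. To find a finite value, we sort the events of a bounded time span by phase, following Ouaknine, Rabinovich, and Worrell [20].

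**Theorem 5.** *Given a complementary triple with a timelock-free assumption and an observation $o$, the horizons $h^\top(o)$ and $h^\bot(o)$ are computable.*

*Proof.* Scale time so that all numbers in $o$ are integers, and let $I$ be the reach set of $o$. Let $D$ be the set of durations of the observations $u$ with $V(\mathrm{Post}(I,u))=\kappa$. Equivalence (∗) in the proof of Theorem 1 decides whether $D$ is empty. Suppose it is not.

By Lemma 1(2), $D$ is closed under 1-retimings. So if it meets an interval $(n,n+1)$ with $n\in\mathbb N$, it contains that interval. Hence $\inf D$ is the least $n\in\mathbb N$ with $D\cap[0,n+1)\ne\emptyset$, and it suffices to decide this condition for each $n$.

Encode an observation of duration $t<n+1$ as an untimed finite word. Add a start marker as first event at time 0 and an end marker as last event at time $t$. Sort all events by phase, breaking ties by their original order. Label each with its letter, the integer part of its timestamp, and a bit telling whether its phase equals that of the preceding position.

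The original order is recovered by comparing integer parts first and positions second. This order, the set of valid codes, and every comparison $\tau-\tau'\sim c$ of two timestamps with an integer $c$ are first-order definable.

A run from a state of the finite set $I$ is a labeling of the events by transitions. Each clock value along it is a difference of two timestamps, possibly plus an integer initial value. The live states form a computable union of regions. Therefore "$L_i(\mathrm{Post}(I,u))\ne\emptyset$" is expressed by a computable sentence of monadic second-order logic about the code of $u$, and so is "$V(\mathrm{Post}(I,u))=\kappa$". Satisfiability of such sentences over finite words is decidable [10]. ∎

## 7 Related Work

The notion of monitorability used here goes back to Pnueli and Zaks [21] and to Bauer, Leucker, and Schallhart [5]. For untimed Büchi automata it is PSPACE-complete, see Diekert, Muscholl, and Walukiewicz [12]. Henzinger and Saraç [18] studied monitorability under assumptions in the untimed setting. Cimatti et al. [11] showed how to compute verdicts for timed properties under timed assumptions.

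The closest work is that of Grosen et al. [17], whose decision procedure relies on every reach set of a complete DTMA being a single state. Bollig's lecture notes [8] also present the undecidability result for a single TBA. Amara et al. [3, 4] characterize monitorable fragments of a timed $\mu$-calculus. They use a different notion, which asks for monitors that detect all violations or all satisfactions.

Several of our tools have earlier origins. Doyen et al. [13] use long delays to reduce infinitely many states to finitely many when synchronizing timed automata. Retimings are the time automorphisms of Bojańczyk and Lasota [7]. Letting the continuation of a word select the part of a prefix to be checked is in the spirit of Kupferman and Vardi's lower bounds for bad prefixes [19]. The proof of Theorem 3 adapts the universality reductions of [12, 17].

## 8 Conclusion

Deciding timed monitorability does not require determinism. With TBA for a property and its complement, strong and weak monitorability are PSPACE-complete. With TBA for a timelock-free assumption and its complement as well, they are EXPSPACE-complete. Time horizons are computable in both cases. Decidability is lost if the complement of the assumption is missing or if silent transitions are allowed.

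We have not treated assumptions with timelocks, which can arise only when non-divergent words are admitted. For complementary automata with silent transitions, we leave open the exact degree of undecidability of strong monitorability and the least number of clocks that causes undecidability.
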